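# An Optimal Stochastic Bregman Primal-Dual Splitting Algorithm without Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic Bregman primal-dual method of Silveti-Falls, Molinari and Fadili solves relatively smooth saddle point problems with entropies that need not be strongly convex. Under persistent gradient noise, its ergodic guarantee stops at a noise floor. We remove this floor by a correction that calls only the same primal-dual step. In Hilbert spaces, $K$ steps and $N$ gradient samples give an expected duality gap of order
$$\frac{C}{\min\{K,N\}}+\frac{\sqrt{C\sigma R}}{(KN)^{1/4}}+\frac{\sigma R}{\sqrt N},$$
where $C$ bounds the initial divergence, $\sigma^2$ the variance and $R$ the diameter. We prove that this rate is minimax optimal, in all five parameters, among randomized methods that evaluate gradients at feasible points. For $K=N$ it is $N^{-1/2}$, whereas no schedule of step sizes and batch sizes takes the uncorrected method below $N^{-1/3}$. We also obtain almost sure rates, results in Banach spaces, and a version for unbounded domains.

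**Key words.** Bregman divergence; primal-dual splitting; relative smoothness; stochastic optimization; oracle complexity.

**AMS subject classifications.** 65K05, 90C15, 90C25, 90C47.

## 1 Introduction

### 1.1 Problem Statement and Algorithm

We seek a saddle point of
$$\mathcal L(x,\mu)=f(x)+g(x)+\langle Tx,\mu\rangle-h^*(\mu)-l^*(\mu)$$
on the set $W=(\mathcal C_p\cap\operatorname{dom}g)\times(\mathcal C_d\cap\operatorname{dom}l^*)$. The standing hypotheses are those of [18].

**(H)** The sets $\mathcal C_p,\mathcal C_d$ are closed and convex in real reflexive Banach spaces $\mathcal X_p,\mathcal X_d$. The functions $f,g$ on $\mathcal X_p$ and $h^*,l^*$ on $\mathcal X_d$ are proper, convex and lower semicontinuous. Moreover, $f$ and $h^*$ are finite on $\mathcal C_p$ and $\mathcal C_d$ respectively, and differentiable on their interiors. The map $T:\mathcal X_p\to\mathcal X_d^*$ is bounded and linear, and $\mathcal L$ has a saddle point $w^\star\in W$.

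Let $D_p,D_d$ be the Bregman divergences of two entropies $\phi_p,\phi_d$. Given $w=(x,\mu)$ and a dual vector $G=(G^p,G^d)$, the *primal-dual step* $\mathsf S_k(w,G)=(x^+,\mu^+)$ is
$$
\begin{aligned}
x^+&=\operatorname*{argmin}_{x'\in\mathcal C_p}\Big\{g(x')+\langle G^p+T^*\mu,x'\rangle+\tfrac1{\lambda_k}D_p(x',x)\Big\},\\
\mu^+&=\operatorname*{argmin}_{\mu'\in\mathcal C_d}\Big\{l^*(\mu')+\langle G^d-T(2x^+-x),\mu'\rangle+\tfrac1{\nu_k}D_d(\mu',\mu)\Big\}.
\end{aligned}
$$
Put $F(w)=f(x)+h^*(\mu)$. The method of [18], called SBPD, is $w_{k+1}=\mathsf S_k(w_k,G_k)$, where $G_k$ is a stochastic estimate of $\nabla F(w_k)$.

We add a correction to $G_k$. It involves a parameter $\beta>0$ and an auxiliary convex function $\psi$, of which only the gradient is used. In a Hilbert space, $\psi$ is a multiple of $\|\cdot\|^2$.

> **Algorithm 1 (Corrected SBPD).** Set $c_0=w_0$. For $k=0,1,\dots$:
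>
> 1. Let $G_k$ be the average of $B_k$ stochastic gradients at $w_k$. Draw $I_k$ uniformly from $\{1,\dots,s_k\}$.
> 2. Set $z_k^0=c_k$. For $i=1,\dots,I_k$, compute
> $$e_k^i=\beta\big(\nabla\psi(z_k^{i-1})-\nabla\psi(c_k)\big),\qquad v_k^i=\mathsf S_k(w_k,G_k+e_k^i),\qquad z_k^i=z_k^{i-1}+\frac{v_k^i-z_k^{i-1}}{s_k}.$$
> 3. Set $w_{k+1}=v_k^{I_k}$ and $c_{k+1}=z_k^{I_k-1}$.

The choice $s_k\equiv1$ recovers SBPD. The ergodic iterates are $\bar w_n=\frac1n\sum_{k=1}^nw_k$. For $w=(x,\mu)$ and $u=(x',\mu')$, accuracy is measured by
$$\mathcal G(w,u)=\mathcal L(x,\mu')-\mathcal L(x',\mu),\qquad \operatorname{Gap}(w)=\sup_{u\in W}\mathcal G(w,u).$$
Both are set to $+\infty$ if $w\notin W$.

### 1.2 Contribution and Prior Work

The step $\mathsf S_k$ is the Bregman form [5] of the Condat–Vũ iteration [8, 19]. Silveti-Falls, Molinari and Fadili [18] analyzed it under relative smoothness [4, 15], with unbiased errors $\delta_k=G_k-\nabla F(w_k)$. Their ergodic theorem [18, Section 4.1] states that, for each fixed $u\in W$,
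$$\mathbb E\,\mathcal G(\bar w_n,u)\le\frac{V_0(u,w_0)}n+\frac1n\sum_{k<n}\mathbb E\langle\delta_k,u-w_{k+1}\rangle,\tag{1.1}$$
where $V_0$ is the divergence defined in (2.1). The last term is shown to be $O(1/n)$ in two stochastic cases: a bounded domain with summable errors, and strongly convex entropies with square-summable errors.

Let $C\ge\sup_{u\in W}V_0(u,w_0)$ and $R\ge\operatorname{diam}W$, and let each sample have variance at most $\sigma^2$. Then (1.1) gives $C/n+\sigma R$. In a Hilbert space, splitting $N$ samples into batches improves this to order $(C\sigma^2R^2/N)^{1/3}$.

We make no further assumption on the entropies or the step sizes. Write
$$\mathcal E(K,N)=\frac{C}{\min\{K,N\}}+\frac{\sqrt{C\sigma R}}{(KN)^{1/4}}+\frac{\sigma R}{\sqrt N}.\tag{1.2}$$
Our results are the following.

- **The optimal rate.** In Hilbert spaces, Algorithm 1 achieves $\mathbb E\operatorname{Gap}\le7\mathcal E(K,N)$ with $K$ steps and $N$ samples (Corollary 4.2). Unlike in (1.1), the supremum over $u$ is inside the expectation. No randomized method can guarantee less than $\mathcal E(K,N)/5000$ (Theorem 5.1).
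- **The need for a correction.** The ergodic iterates of SBPD cannot improve on the order $(C\sigma^2R^2/N)^{1/3}$, whatever the schedule of step sizes and batch sizes (Proposition 5.4).
- **Almost sure rates.** Without strong convexity, square-summable errors suffice for an almost sure $O(1/n)$ bound, valid for all $u$ at once. Almost surely, every weak cluster point of $(\bar w_n)$ is then a saddle point. The ergodic theorem of [18] asserts this for the expectation of a cluster point. Theorem 4.1 gives these results in a form that covers Banach spaces and infinite variance.
- **Unbounded domains.** The rate $N^{-1/2}$ persists for a restricted gap when the divergence grows at least linearly (Theorem 4.4). Neither stochastic case of [18] covers this setting.

By (1.2), accuracy $\varepsilon$ is attainable exactly when, up to constants,
$$K\gtrsim\frac C\varepsilon,\qquad N\gtrsim\frac C\varepsilon+\frac{\sigma^2R^2}{\varepsilon^2},\qquad KN\gtrsim\frac{C^2\sigma^2R^2}{\varepsilon^4}.$$
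So $O(1/\varepsilon)$ steps are possible, and $O(1/\varepsilon^2)$ samples are possible, but not both together.

For strongly convex entropies the rate $N^{-1/2}$ is classical; see [16, 6] and, under relative smoothness, [7, Section 12]. Uniformly convex entropies are treated in [20]. One can make an entropy strongly convex by adding a quadratic, but this changes the proximal subproblem. Our lower bound measures the cost of having only the given subproblem. The works [12, 9, 13] instead define the variance through the entropy. A bound on $\mathbb E\|\delta_k\|^2$ does not control these variances uniformly in the entropy and the step size. To our knowledge, neither the upper nor the lower bound (1.2) was known, even for pure minimization.

Several ingredients are borrowed. The inner loop resembles conditional gradient sliding [14], with $\mathsf S_k$ in place of a linear minimization oracle. Stopping at a random index appears in [11], and our treatment of the supremum over $u$ follows the auxiliary-sequence idea of [16]. In the lower bound, the last term of (1.2) is classical [17]. Lower bounds of order $1/k$ for deterministic relatively smooth problems are due to Dragomir, Taylor, d'Aspremont and Bolte [10]; see also [2]. Our construction for the middle term uses a chain function and a random rotation [17, 22], and noise that slows each link of the chain, as in [3]. It also uses an oracle that reveals few new atoms per call, as in lower bounds for projection-free online learning [21, 1].

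### 1.3 Paper Organization

Section 2 fixes notation. Section 3 lists the assumptions and proves the main estimations, and Section 4 derives the convergence rates. Section 5 proves the lower bounds, using three probabilistic lemmas from the Appendix. Section 6 gives two applications. All results concern the ergodic iterates, and optimality is claimed only in Hilbert spaces.

## 2 Notations and preliminary facts

### 2.1 Bregman divergence notation

Let $\mathcal X=\mathcal X_p\times\mathcal X_d$ carry the $\ell^2$ product norm, and let $U=W\cap\operatorname{int}(\mathcal C_p\times\mathcal C_d)$. For a convex function $\phi$ differentiable at $w$, put
$$D_\phi(u,w)=\phi(u)-\phi(w)-\langle\nabla\phi(w),u-w\rangle.$$
For $u=(x',\mu')\in W$ and $w=(x,\mu)\in U$, set
$$M(u,w)=\langle T(x'-x),\mu'-\mu\rangle,\qquad V_k(u,w)=\frac{D_p(x',x)}{\lambda_k}+\frac{D_d(\mu',\mu)}{\nu_k}-M(u,w).\tag{2.1}$$
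For $u\in W$, the function $\mathcal G(\cdot,u)$ is convex and lower semicontinuous, and $\mathcal G(\cdot,w^\star)\ge0$. A point $w$ is a saddle point if and only if $\operatorname{Gap}(w)\le0$.

### 2.2 Probabilistic notation and preliminaries

All random vectors, including the iterates, are taken to be strongly measurable. The errors of the $B_k$ samples at iteration $k$ are $\delta_{k,1},\dots,\delta_{k,B_k}$, and $\delta_k$ is their average. The $\sigma$-algebra $\mathcal F_k$ records everything before iteration $k$, and $\mathcal F_{k,b}=\sigma(\mathcal F_k,\delta_{k,1},\dots,\delta_{k,b})$. The index $I_k$ is independent of $\mathcal F_{k,B_k}$.

For the analysis, we continue the inner loop up to $i=s_k$. The *trial points* $v_k^1,\dots,v_k^{s_k}$ are then $\mathcal F_{k,B_k}$-measurable. We write $e_k=e_k^{I_k}$.

**Lemma 2.1.** *Let $(Y_k)$ and $(\eta_k)$ be nonnegative, integrable and adapted, with $\mathbb E[Y_{k+1}\mid\mathcal F_k]\le Y_k+\eta_k$. Then, over a finite or infinite horizon and for all $t>0$,*
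$$\mathbb P\Big(\sup_kY_k>t\Big)\le\frac{\mathbb EY_0+\sum_k\mathbb E\eta_k}{t}.$$

*Proof.* We may assume that the sum is finite. Then $Y_k+\mathbb E[\sum_{i\ge k}\eta_i\mid\mathcal F_k]$ is a nonnegative supermartingale, and Ville's maximal inequality applies. ∎

## 3 Main assumptions and estimations

### 3.1 Main assumptions

**(A1)** The entropies $\phi_p,\phi_d$ are convex and lower semicontinuous, have domains $\mathcal C_p,\mathcal C_d$, and are differentiable on the interiors. For some $L_p,L_d\ge0$, the functions $L_p\phi_p-f$ and $L_d\phi_d-h^*$ are convex on these interiors. Each $\mathsf S_k$ is a well-defined map $U\times\mathcal X^*\to U$, and $w_0\in U$.

**(A2)** The step sizes are positive and nondecreasing. For all $k$, $u=(x',\mu')\in W$ and $w=(x,\mu)\in U$,
$$V_k(u,w)\ge L_pD_p(x',x)+L_dD_d(\mu',\mu).$$

**(A3)** The set $Z\ni w_0$ is closed and convex, with diameter at most $R$. The function $\psi$ is convex and continuously differentiable. For some $r\ge2$, $\alpha\in(0,1]$ and $\kappa>0$,
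$$\frac1r\Big(\frac{\|z-z'\|}R\Big)^r\le D_\psi(z,z')\le\kappa\Big(\frac{\|z-z'\|}R\Big)^{1+\alpha}\qquad(z,z'\in Z).$$

**(A4)** With $q=r/(r-1)$, we have $\mathbb E[\delta_{k,b}\mid\mathcal F_{k,b-1}]=0$ and $\mathbb E\|\delta_{k,b}\|^q\le\sigma_k^q$.

**(A5)** $W\subset Z$.

**Remark 3.1 ((A1), (A2) and (A5)).** The first two conditions follow from assumptions (A1)–(A3) of [18], and (A5) is its bounded case. In [18], the inequality in (A2) and boundedness are imposed only where $g$ and $l^*$ are subdifferentiable. This makes no difference. Such points are dense in $U$ by the Brøndsted–Rockafellar theorem. The divergences are continuous on the interior, and continuous in their first argument along segments of $W$.

**Remark 3.2 ((A3)).** This is a condition on the space, not on the entropies. In a Hilbert space we take $\psi=\|\cdot\|^2/(2R^2)$, so that $r=2$, $\alpha=1$ and $\kappa=1/2$. In $L^a$ with $1<a<\infty$, a multiple of $\|\cdot-w_0\|^r$ works, with $r=\max\{a,2\}$ and $1+\alpha=\min\{a,2\}$ [23].

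Some such condition is necessary for a uniform rate. The reflexive space $(\bigoplus_m\ell_\infty^m)_2$ contains every cube $[-1,1]^m$ with diameter $2$. Minimize $\frac1m\sum_i\epsilon_ix_i$ on this cube, where the $\epsilon_i$ are random signs. Let a sample be the $i$th coordinate functional times $\epsilon_i$, for a uniform index $i$. The errors have norm at most $2$, yet $N$ samples leave an expected gap of at least $1-N/m$.

### 3.2 Main estimations

The first lemma is the energy estimate of [5, 18]. We include its proof for completeness.

**Lemma 3.3.** *Assume (H), (A1) and (A2). Let $w\in U$, $\Delta\in\mathcal X^*$ and $w^+=\mathsf S_k(w,\nabla F(w)+\Delta)$. For all $u\in W$,*
$$\mathcal G(w^+,u)\le V_k(u,w)-V_k(u,w^+)+\langle\Delta,u-w^+\rangle.\tag{3.1}$$

*Proof.* Write $u=(x',\mu')$ and $\tilde D=V_k+M$. The optimality conditions of the two subproblems and the three-point identity give
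$$
\begin{aligned}
&g(x^+)-g(x')+l^*(\mu^+)-l^*(\mu')+\langle\nabla F(w)+\Delta,w^+-u\rangle\\
&\quad+\langle T(x^+-x'),\mu\rangle-\langle T(2x^+-x),\mu^+-\mu'\rangle\le\tilde D(u,w)-\tilde D(u,w^+)-\tilde D(w^+,w).
\end{aligned}
$$
Expanding shows that the two terms containing $T$ sum to
$$\langle Tx^+,\mu'\rangle-\langle Tx',\mu^+\rangle+M(u,w)-M(u,w^+)-M(w^+,w).$$
Convexity, relative smoothness and (A2) give
$$F(w^+)-F(u)\le\langle\nabla F(w),w^+-u\rangle+V_k(w^+,w).$$
Combining the three displays proves (3.1). ∎

Since $V_{k+1}\le V_k$, summing (3.1) along Algorithm 1 gives
$$\sum_{k<n}\mathcal G(w_{k+1},u)+V_n(u,w_n)\le V_0(u,w_0)+\sum_{k<n}\langle\delta_k+e_k,u-w_{k+1}\rangle.\tag{3.2}$$
We will control the last sum without using any property of the entropies. For $c\in Z$ and $y\in\mathcal X^*$, let
$$\Phi_c(y)=\max_{z\in Z}\{\langle y,z-c\rangle-\beta D_\psi(z,c)\},\qquad\text{so that }0\le\Phi_c(y)\le R\|y\|.$$

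**Lemma 3.4.** *Assume (A3). Let $c$ and $y$ be measurable with respect to a $\sigma$-algebra $\mathcal F$, and let $\mathbb E[\delta\mid\mathcal F]=0$. Then*
$$\mathbb E[\Phi_c(y+\delta)\mid\mathcal F]\le\Phi_c(y)+\frac{R^q\,\mathbb E[\|\delta\|^q\mid\mathcal F]}{q\beta^{q-1}}.$$

*Proof.* The maximizer $z^\circ$ defining $\Phi_c(y)$ exists by weak compactness. By uniform convexity, it is unique and depends continuously on $(c,y)$. Its optimality condition gives, for $z\in Z$,
$$\langle y,z-c\rangle-\beta D_\psi(z,c)\le\Phi_c(y)-\beta D_\psi(z,z^\circ).$$
Hence
$$\Phi_c(y+\delta)\le\Phi_c(y)+\langle\delta,z^\circ-c\rangle+\sup_{t\ge0}\Big\{R\|\delta\|t-\frac\beta rt^r\Big\}.$$
The supremum equals $(R\|\delta\|)^q/(q\beta^{q-1})$, and the linear term has conditional mean zero. ∎

The next lemma is the key estimate. Define
$$\varepsilon_k=\frac{3(R\sigma_k)^q}{q(\beta B_k)^{q-1}}+\frac{\beta\kappa}{s_k^\alpha}.$$

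**Lemma 3.5.** *Assume (A3) and (A4). In Algorithm 1, allow the trial points $v_k^i$ to be arbitrary $\mathcal F_{k,B_k}$-measurable points of $Z$. Then there are integrable adapted processes $(Y_k)$ and $(\eta_k)$, with $Y_0=2\beta\kappa$, $\eta_k\ge0$ and $\mathbb E\eta_k\le\varepsilon_k$, such that*
$$\sup_{u\in Z}\sum_{k<n}\langle\delta_k+e_k,u-w_{k+1}\rangle\le Y_n,\qquad\mathbb E[Y_{k+1}\mid\mathcal F_k]\le Y_k+\eta_k.$$

*Proof.* All the points $z_k^i$ and $c_k$ lie in $Z$ by convexity. Fix $k$, and omit it from $z^i$, $v^i$, $e^i$ and $s$. Put
$$\Psi(z)=\langle\delta_k,z-c_k\rangle+\beta D_\psi(z,c_k),\qquad\rho_k^i=-\Psi(z^{i-1})-\langle\nabla\Psi(z^{i-1}),v^i-z^{i-1}\rangle.$$
We have $\nabla\Psi(z^{i-1})=\delta_k+e^i$ and $D_\Psi=\beta D_\psi$. Therefore, for every $u$,
$$\langle\delta_k+e^i,u-v^i\rangle=\Psi(u)-\beta D_\psi(u,z^{i-1})+\rho_k^i.$$
At $i=I_k$ this reads
$$\langle\delta_k+e_k,u-w_{k+1}\rangle=\langle\delta_k,u-c_k\rangle+\beta D_\psi(u,c_k)-\beta D_\psi(u,c_{k+1})+\rho_k^{I_k}.$$
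Sum over $k<n$, and use $D_\psi(u,c_n)\ge0$ and $D_\psi(u,w_0)\le\kappa$. This gives the first claim with
$$Y_n=2\beta\kappa+\Phi_{w_0}\Big(\sum_{k<n}\delta_k\Big)+\sum_{k<n}\Big(\langle\delta_k,w_0-c_k\rangle+\rho_k^{I_k}\Big).$$

Next, the update of $z^i$ and the upper bound in (A3) give
$$\Psi(z^i)\le\Big(1-\frac1s\Big)\Psi(z^{i-1})-\frac{\rho_k^i}s+\frac{\beta\kappa}{s^{1+\alpha}}.$$
Sum over $i=1,\dots,s$. Since $\Psi(z^0)=0$ and $\Psi\ge-\Phi_{c_k}(-\delta_k)$ on $Z$, we obtain
$$\frac1s\sum_{i=1}^s\rho_k^i\le-\Psi(z^s)-\frac1s\sum_{i=0}^{s-1}\Psi(z^i)+\frac{\beta\kappa}{s^\alpha}\le2\Phi_{c_k}(-\delta_k)+\frac{\beta\kappa}{s^\alpha}.\tag{3.3}$$
The left-hand side equals $\mathbb E[\rho_k^{I_k}\mid\mathcal F_{k,B_k}]$.

Finally, let
$$\gamma_k=\frac{R^q}{q\beta^{q-1}B_k^q}\sum_{b=1}^{B_k}\mathbb E[\|\delta_{k,b}\|^q\mid\mathcal F_k].$$
Apply Lemma 3.4 to the $B_k$ increments $\pm\delta_{k,b}/B_k$ in turn. It gives $\mathbb E[\Phi_{c_k}(-\delta_k)\mid\mathcal F_k]\le\gamma_k$. It also shows that the term $\Phi_{w_0}$ in $Y$ grows by at most $\gamma_k$ in conditional mean. The term $\langle\delta_k,w_0-c_k\rangle$ is conditionally centered. By (3.3), we may take $\eta_k=3\gamma_k+\beta\kappa s_k^{-\alpha}$. ∎

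## 4 Convergence Analysis

### 4.1 Ergodic Convergence

**Theorem 4.1.** *Assume (H) and (A1)–(A5).*

*(i) For every $n\ge1$,*
$$\mathbb E\sup_{u\in W}\Big\{\mathcal G(\bar w_n,u)-\frac{V_0(u,w_0)}n\Big\}\le\frac{2\beta\kappa+\sum_{k<n}\varepsilon_k}n.$$

*(ii) Suppose that $\sum_k\sigma_k^qB_k^{1-q}<\infty$ and $\sum_ks_k^{-\alpha}<\infty$. Then there is an almost surely finite random variable $Y^*$ such that*
$$\mathcal G(\bar w_n,u)\le\frac{V_0(u,w_0)+Y^*}n\qquad\text{for all }n\ge1\text{ and }u\in W.$$
*For $t>0$ it satisfies $\mathbb P(Y^*>t)\le\big(V_0(w^\star,w_0)+2\beta\kappa+\sum_k\varepsilon_k\big)/t$. Almost surely, every weak sequential cluster point of $(\bar w_n)$ is a saddle point.*

*Proof.* By (3.2), Jensen's inequality, $V_n\ge0$ and Lemma 3.5,
$$n\,\mathcal G(\bar w_n,u)\le V_0(u,w_0)+Y_n\qquad(u\in W).\tag{4.1}$$
Since $\mathbb EY_n\le2\beta\kappa+\sum_{k<n}\varepsilon_k$, this proves (i).

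Taking $u=w^\star$ in (4.1) shows that $V_0(w^\star,w_0)+Y_n\ge0$. Let $Y^*$ be the supremum of this process. Lemma 2.1 gives its tail bound, and (4.1) gives the rate. If $Y^*<\infty$ and $\bar w_{n_j}\rightharpoonup w_\infty$, weak lower semicontinuity gives $\mathcal G(w_\infty,u)\le0$ for every $u\in W$. ∎

**Corollary 4.2.** *Let $\mathcal X$ be a Hilbert space, with $\psi$ as in Remark 3.2. Assume (H) and (A1)–(A5), with $\sigma_k\equiv\sigma>0$ and $\sup_{u\in W}V_0(u,w_0)\le C$, where $C>0$. For $B_k\equiv B$, $s_k\equiv s$ and a suitable $\beta$,*
$$\mathbb E\operatorname{Gap}(\bar w_n)\le\frac Cn+\sigma R\sqrt{\frac6{nB}+\frac3{sB}}.\tag{4.2}$$
*Consequently, for all integers $K,N\ge1$, Algorithm 1 achieves $\mathbb E\operatorname{Gap}(\bar w_n)\le7\mathcal E(K,N)$ with at most $K$ primal-dual steps and $N$ samples.*

*Proof.* Theorem 4.1(i) gives the bound
$$\frac Cn+\beta\Big(\frac1n+\frac1{2s}\Big)+\frac{3\sigma^2R^2}{2\beta B}.$$
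Minimizing over $\beta$ yields (4.2). Now set
$$n_*=\Big(\frac{C\sqrt{KN}}{\sigma R}\Big)^{1/2},\qquad\mathcal M=\frac{\sqrt{C\sigma R}}{(KN)^{1/4}}=\frac C{n_*}=\frac{\sigma Rn_*}{\sqrt{KN}}.\tag{4.3}$$
Choose $n=\min\{K,N,\lceil n_*\rceil\}$, $s=\lfloor K/n\rfloor$ and $B=\lfloor N/n\rfloor$. Both budgets are respected. Since $s\ge K/(2n)$ and $B\ge N/(2n)$, the right-hand side of (4.2) is at most
$$\frac Cn+\sqrt{12}\,\sigma R\Big(\frac1{\sqrt N}+\frac n{\sqrt{KN}}\Big)\le\frac C{\min\{K,N\}}+(1+\sqrt{12})\mathcal M+2\sqrt{12}\,\frac{\sigma R}{\sqrt N}.\qquad∎$$

**Remark 4.3.** Suppose that $\alpha=1$ and $r\ge2$. Take $n=s=B=\lfloor\sqrt N\rfloor$ and $\beta=\sigma Rn^{1-2/r}$. Theorem 4.1 then gives
$$\mathbb E\operatorname{Gap}(\bar w_n)=O\big(CN^{-1/2}+(1+\kappa)\sigma RN^{-1/r}\big)$$
with at most $N$ calls of each kind. This covers $L^r$. Taking $\psi$ proportional to $\|\cdot-w_0\|^r$, it also covers Hilbert spaces in which the noise has only a moment of order $q<2$.

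### 4.2 Unbounded Domains

We now replace (A5) by a growth condition.

**Theorem 4.4.** *Let $\mathcal X$ be a Hilbert space. Assume (H), (A1), (A2), and (A4) with $q=2$ and $\sigma_k\equiv\sigma>0$. Suppose that, for some $a>0$ and $b\ge0$,*
$$V_k(w^\star,w)\ge a\|w-w^\star\|-b\qquad(k\ge0,\ w\in U).\tag{4.4}$$
*Fix $n\ge1$, $\theta\in(0,1)$ and a positive $\beta\ge V_0(w^\star,w_0)$. Put $A=5\beta/\theta$ and $R=4(A+b)/a$. Run Algorithm 1 with*
$$\psi=\frac{\|\cdot\|^2}{2R^2},\qquad s_k=n,\qquad B_k=\Big\lceil\frac{n\sigma^2R^2}{\beta^2}\Big\rceil.$$
*Then, with probability at least $1-\theta$, all trial points of the first $n$ iterations lie in the closed ball $Z$ of center $w^\star$ and radius $R/2$, and*
$$\mathcal G(\bar w_n,u)\le\frac{V_0(u,w_0)+A}n\qquad(u\in W\cap Z).$$
*The run uses $O(n^2)$ steps and samples.*

*Proof.* By (4.4), $w_0\in Z$, so (A3) holds. Modify the run as follows. Replace the first trial point that leaves $Z$, and all later trial points, by $w^\star$. Set the errors of later iterations to zero. Lemma 3.5 applies to this run, and
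$$Y_0+\sum_{k<n}\varepsilon_k\le\beta+\tfrac32\beta+\tfrac12\beta=3\beta.$$

At $u=w^\star$, an iteration whose output was replaced contributes zero to the sum in Lemma 3.5. The other iterations come first and satisfy (3.2). Hence $V_0(w^\star,w_0)+Y_k\ge0$ for all $k\le n$. By Lemma 2.1, this process exceeds $A$ with probability at most $4\beta/A=4\theta/5$. By Chebyshev's inequality,
$$\mathbb P\Big(\max_{k<n}\|\delta_k\|>\frac a4\Big)\le\frac{16\beta^2}{a^2R^2}\le\frac{\theta^2}{25}.$$

Suppose that neither event occurs. Let $v=v_k^i$ be a trial point computed before any replacement has been made. By (3.2), $V_k(w^\star,w_k)\le A$. Moreover, $\|e_k^i\|\le\beta/R\le a/4$. Then (4.4) and (3.1) give
$$a\|v-w^\star\|-b\le V_k(w^\star,v)\le A+\frac a2\|v-w^\star\|,$$
so $v\in Z$. Thus no replacement ever occurs. Inequality (4.1) then holds for $u\in W\cap Z$, with $Y_n\le A$. ∎

## 5 Optimality of the Rate

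### 5.1 The Oracle Model

The lower bound already holds when $\mathcal X_d=\{0\}$. In that case $\operatorname{Gap}(x)=(f+g)(x)-\min(f+g)$.

Let $\mathcal P(C,R,\sigma)$ be the class of problems on $\mathcal X_p=\mathcal C_p=\mathbb R^d$, for arbitrary $d$, with the following properties:

- The functions $f$, $\phi=\phi_p$ and $\phi-f$ are convex and differentiable, and $g$ is convex and lower semicontinuous.
- The set $W=\operatorname{dom}g$ is compact, contains $x_0=0$, and has diameter at most $R$. Moreover, $D_\phi(\cdot,0)\le C$ on $W$.
- The map $\operatorname{prox}(y,\lambda)=\operatorname{argmin}\{\phi+\lambda g-\langle y,\cdot\rangle\}$ is single-valued for all $y\in\mathbb R^d$ and $\lambda>0$.
- On $W$, the stochastic gradients of $f$ are unbiased, with variance at most $\sigma^2$.

These problems satisfy (H), (A1) and (A2) with $L_p=\lambda_k=1$.

A *$(K,N)$-method* is any measurable, adaptive, randomized procedure that makes at most $K$ calls to $\operatorname{prox}$, $N$ stochastic gradient calls and $J$ calls to $\nabla\phi$, and then outputs a point $\hat x$. Here $J$ is any finite number fixed in advance. Proximal queries are unrestricted. A gradient call of either kind outside $W$ returns only the message "infeasible". No linear span condition is imposed. Both SBPD and Algorithm 1 are methods of this type.

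**Theorem 5.1.** *Let $C,R,\sigma>0$ and $K,N\ge1$. For every $(K,N)$-method there is a problem in $\mathcal P(C,R,\sigma)$ on which*
$$\mathbb E\operatorname{Gap}(\hat x)\ge\frac{\mathcal E(K,N)}{5000}.$$

The hard problem has $m$ levels, which must be climbed one at a time. At each level, many useless points correlate with the noise and attract the proximal map. A method can pass a level only by averaging many samples or by spending many proximal calls.

### 5.2 The Hard Problems

Fix integers $m\ge2$ and $s,B\ge1$, and a noise amplitude $\tau\ge0$. Let $Q=K+N+J+1$.

**The space.** Let $\mathbb R^d$ be the orthogonal sum of the following subspaces:

- the span of orthonormal vectors $a_1,a_1',\dots,a_m,a_m'$;
- a subspace $E_*$ of dimension $Q$;
- for $0\le j<m$, a subspace $E_j$ of dimension $4N^2$;
- for $0\le j<m$, a subspace $P_j$ with orthonormal basis $\{p_{u,i}:u\in\mathcal N_j,\ 1\le i\le M_j\}$.

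Here $\mathcal N_j$ is a finite set of unit vectors of $E_j$ such that $\max_{u\in\mathcal N_j}\langle y,u\rangle\ge\|y\|/2$ for all $y\in E_j$. The integers $M_j$ are given by Lemma A.2.

**The domain.** For $0\le j\le m$, put $v_j=m^{-1/2}\sum_{l=1}^j(a_l+a_l')$. Put
$$\Xi_j=\{s^{-1/2}u+p_{u,i}:u\in\mathcal N_j,\ 1\le i\le M_j\}\quad(j<m),\qquad\Xi_m=\{0\}.$$
The points $v_j\pm\xi$ with $\xi\in\Xi_j$ are the *atoms of level $j$*. Let $\mathcal V$ be the set of all atoms, and let $W=\operatorname{conv}\mathcal V$. Atoms have norm at most $2$, so $\operatorname{diam}W\le4$. Also $0\in W$.

Let $t_j(x)=\sqrt m\langle a_j,x\rangle$. For $x\in W$, this is the total weight of the levels $\ge j$ in any representation of $x$ as a convex combination of atoms. It also equals $\sqrt m\langle a_j',x\rangle$. The *level* $\ell(x)$ is the largest $j$ with $t_j(x)>0$, or $0$ if there is none.

**The smooth functions.** Let $\chi(t)=\sqrt{t^2+(2m)^{-2}}-(2m)^{-1}$, and define
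$$f=-t_1+\sum_{j=1}^{m-1}\chi(t_j-t_{j+1}),\qquad\phi=\sum_{j=1}^{m-1}\big[\chi(t_j-t_{j+1})+\chi(t_j+t_{j+1})\big].$$
The function $\chi$ is smooth, convex and even, with $|\chi'|\le1$ and $|t|-\frac1{2m}\le\chi(t)\le|t|$. So $f$, $\phi$ and $\phi-f$ are convex, and $D_\phi(\cdot,0)=\phi\le2m$ on $W$. If $x\in W$ has level $j<m$, differentiation gives
$$\nabla\phi(x)\in\operatorname{span}(a_1,\dots,a_j),\qquad\nabla f(x)\in\vartheta\sqrt m\,a_{j+1}+\operatorname{span}(a_1,\dots,a_j)\tag{5.1}$$
for some $|\vartheta|\le1$.

**The nonsmooth function.** Give each atom $v$ of level $j$ an independent price $\pi_v$, uniform on $[3j,3j+1]$. Let $\nu=1/(12m+8)$, and let $\varrho\in(0,1]$ be given by Lemma A.3. Define
$$g(x)=\nu\min\Big\{\sum_{v\in\mathcal V}\big(\pi_v\theta_v+\tfrac\varrho2\theta_v^2\big):\ \theta\ge0,\ \sum_v\theta_v=1,\ \sum_v\theta_vv=x\Big\}.$$
This function is convex and lower semicontinuous, has domain $W$, and satisfies $0\le g\le1/4$ there.

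Written in the variable $\theta$, each proximal problem is strictly convex. It therefore has a unique solution, whose support we call the *support of the call*.

We have $f(v_m)=-1$. If $\ell(x)<m$, then $t_m(x)=0$, and telescoping gives $f(x)\ge-1/2$. Hence
$$\ell(x)<m\quad\Longrightarrow\quad\operatorname{Gap}(x)\ge1/4.\tag{5.2}$$

**The noise.** Each stochastic gradient call draws an independent uniform sign and an independent uniform index in $\{1,\dots,4N^2\}$. At a point $x$ of level $j<m$, it returns $\nabla f(x)+\tau\zeta$, where $\zeta$ is the corresponding signed vector of a fixed orthonormal basis of $E_j$. At level $m$ it returns $\nabla f(x)$.

Finally, the whole problem is rotated by an independent Haar-distributed orthogonal matrix. We describe the run in the unrotated coordinates, and count the output as a last query.

### 5.3 Proof of the Lower Bound

By Lemma A.1, we may assume that there is a standard Gaussian $d\times Q$ matrix $\Gamma$ such that
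$$\text{every query lies in }\operatorname{ran}\Gamma+\operatorname{span}\{\text{earlier answers}\}.\tag{5.3}$$
Let $A_j=\frac12\sqrt{\log M_j}$. Let $H_j$ be the sum of the span of all $a_l,a_l'$, the spaces $E_0,\dots,E_{m-1}$, and the spaces $P_l$ with $l>j$. We write $\Pi$ for orthogonal projections. Consider the following properties, required for all $j<m$ and $\omega\in\mathbb R^Q$.

- **(G1)** The map $\Pi_{E_*}\Gamma$ is injective, and $\|\Pi_{H_j}\Gamma\omega\|\le A_j\|\omega\|/4$.
- **(G2)** For every $u\in\mathcal N_j$, all indices $i$ satisfy $|\langle p_{u,i},\Gamma\omega\rangle|\le4A_j\|\omega\|$, and more than $K$ of them satisfy $\langle p_{u,i},\Gamma\omega\rangle\ge A_j\|\omega\|$.
- **(G3)** At each level, the support of each proximal call contains at most one atom that belongs to no earlier support.
- **(G4)** The indices drawn by the stochastic gradient calls are distinct.

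By Lemma A.2, (G1) and (G2) hold together with probability at least $7/8$. The same is true of (G3) by Lemma A.3, and of (G4) by a union bound. So all four hold with probability at least $1/2$.

Set
$$\Lambda_j=\operatorname{span}\{a_l,a_l':l\le j\}\oplus\bigoplus_{l<j}(E_l\oplus P_l).$$

**Lemma 5.2.** *Assume (G1) and (G2). Let $j<m$ and*
$$y=\Gamma\omega+y'+\sum_{i=1}^{B'}\gamma_i\big(\vartheta_i\sqrt m\,a_{j+1}+\tau\zeta_i\big)+\sum_{i=1}^{s'}\eta_i\xi_i.$$
*Here $y'\in\Lambda_j$, $|\vartheta_i|\le1$, the $\zeta_i\in E_j$ are orthonormal, the $\xi_i\in\Xi_j$ are distinct, $s'\le K$, and $\gamma_i,\eta_i$ are arbitrary reals. Suppose that either*

*(a) $B'=0$; or*

*(b) $B'\le B$, $s'\le s$ and $\tau\ge16\sqrt{sB}$.*

*Then $\operatorname{prox}(y,\lambda)$ has level at most $j$ for every $\lambda>0$.*

*Proof.* Let $\Theta=\max_{\xi\in\Xi_j}|\langle y,\xi\rangle|$ and $y_E=\Pi_{E_j}y$. Choose $u\in\mathcal N_j$ with $\langle y_E,u\rangle\ge\|y_E\|/2$. By (G2), some $p_{u,i}$ occurs in none of $\xi_1,\dots,\xi_{s'}$ and satisfies $\langle p_{u,i},\Gamma\omega\rangle\ge A_j\|\omega\|$. Testing $y$ against $s^{-1/2}u+p_{u,i}$ gives
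$$\Theta\ge\frac{\|y_E\|}{2\sqrt s}+A_j\|\omega\|.\tag{5.4}$$

We claim that $\sum_i|\gamma_i|\le\Theta/2$. This is trivial in case (a). In case (b), write $\xi_i=s^{-1/2}u_i+p_i$. Then
$$\langle y,\xi_i\rangle=s^{-1/2}\langle y_E,u_i\rangle+\langle\Gamma\omega,p_i\rangle+\eta_i.$$
By (G2) and (5.4),
$$|\eta_i|\le\Theta+s^{-1/2}\|y_E\|+4A_j\|\omega\|\le5\Theta.$$
Projecting $y$ on $E_j$ gives
$$\tau\sum_i\gamma_i\zeta_i=y_E-\Pi_{E_j}\Gamma\omega-s^{-1/2}\sum_i\eta_iu_i.$$
By (G1) and (5.4), it follows that
$$\tau\|\gamma\|_2\le2\sqrt s\,\Theta+\Theta/4+5\sqrt s\,\Theta\le8\sqrt s\,\Theta.$$
Thus $\sum_i|\gamma_i|\le8\sqrt{sB}\,\Theta/\tau\le\Theta/2$, as claimed.

Now let $v$ be an atom of level greater than $j$. The vector $v-v_j$ lies in $H_j$ and has norm at most $2$. It is orthogonal to $\Lambda_j\oplus E_j\oplus P_j$, and $\langle\sqrt m\,a_{j+1},v-v_j\rangle=1$. Therefore
$$\langle y,v-v_j\rangle\le\frac{A_j\|\omega\|}2+\sum_i|\gamma_i|\le\Theta.$$
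By the definition of $\Theta$, some atom $v^\circ$ of level $j$ has $\langle y,v^\circ-v_j\rangle=\Theta$. So $\langle y,v^\circ\rangle\ge\langle y,v\rangle$ for every atom $v$ of higher level.

Suppose that the optimal $\theta$ puts mass $\epsilon>0$ above level $j$. Move this mass to $v^\circ$, which changes the represented point from $x$ to some $x'$. The term $-\langle y,\cdot\rangle$ does not increase. The coordinates $t_1,\dots,t_j$ are unchanged, so (5.1) gives $\langle\nabla\phi(x'),x-x'\rangle=0$. By convexity, $\phi(x')\le\phi(x)$. Finally, $\sum_v\pi_v\theta_v$ decreases by at least $2\epsilon$, while $\frac\varrho2\sum_v\theta_v^2$ increases by at most $\epsilon$. This contradicts optimality. ∎

**Lemma 5.3.** *Suppose that either*

*(a) $m>\min\{K,N\}$; or*

*(b) $\tau\ge16\sqrt{sB}$ and $m\ge K/s+N/B$.*

*Then $\mathbb E\operatorname{Gap}(\hat x)\ge1/8$ on the random problem of Section 5.2.*

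*Proof.* Work on the event (G1)–(G4). Define the *stage* as the largest level of a proximal answer so far, initially $0$. We show by induction that, during a stage $j<m$, all answers lie in
$$\Lambda_j+\operatorname{span}\{\vartheta_i\sqrt m\,a_{j+1}+\tau\zeta_i\}_{i\le B'}+\operatorname{span}\{\xi_i\}_{i\le s'}.\tag{5.5}$$
The first family comes from the stochastic gradient calls of this stage at points of level $j$. The second consists of those $\xi\in\Xi_j$ for which $v_j+\xi$ or $v_j-\xi$ has appeared in a support. The $\zeta_i$ are orthonormal by (G4), and $s'\le K$ by (G3).

*Gradient calls.* Both $W$ and (5.5) are orthogonal to $E_*$. By (5.3) and (G1), a feasible query therefore lies in (5.5). It is then orthogonal to $a_l'$ for $l>j$, so its level is at most $j$. By (5.1), the answer preserves the form (5.5).

*Proximal calls.* The space (5.5) is contained in $\Lambda_{j+1}$. Hence the answer has level at most $j+1$. This is trivial if $j+1=m$, and otherwise follows from Lemma 5.2(a) applied at $j+1$. An answer of level at most $j$ preserves the form (5.5). An answer of level $j+1$ opens stage $j+1$, and if $j+1<m$ the claim holds there with $B'=0$. This completes the induction.

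Consider a completed stage $j$. Let it contain $N_j$ stochastic gradient calls and $K_j\ge1$ proximal calls, counting the call that ends it. When this last call is made, $B'\le N_j$. Also $s'\le K_j$ by (G3), because atoms of level $j$ have appeared only in the call that opened the stage and in the $K_j-1$ calls since. Lemma 5.2(a) forces $N_j\ge1$. If $\tau\ge16\sqrt{sB}$, Lemma 5.2(b) also forces $K_j>s$ or $N_j>B$.

Completing $m$ stages thus requires $m\le\min\{K,N\}$. If $\tau\ge16\sqrt{sB}$, it also requires $m<K/s+N/B$. Under either hypothesis, stage $m$ is never reached. By the argument used for gradient calls, the output is infeasible or has level less than $m$. So (5.2) gives $\operatorname{Gap}(\hat x)\ge1/4$ with probability at least $1/2$. ∎

*Proof of Theorem 5.1.* For $\epsilon>0$, replace $(f,g,\phi)$ by $\epsilon\,(f,g,\phi)(4\,\cdot/R)$, and rescale the stochastic gradients accordingly. The new problem lies in $\mathcal P(C,R,\sigma)$ provided that
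$$2m\epsilon\le C\qquad\text{and}\qquad4\epsilon\tau\le\sigma R.\tag{5.6}$$
Whenever Lemma 5.3 applies, some realization of the prices and the rotation has expected gap at least $\epsilon/8$. We treat the three terms of (1.2) in turn.

*First term.* Take $m=\min\{K,N\}+1$, $s=B=1$, $\tau=0$ and $\epsilon=C/(2m)$. Lemma 5.3(a) gives the lower bound
$$\frac C{32\min\{K,N\}}.\tag{5.7}$$

*Second term.* Recall $n_*$ and $\mathcal M$ from (4.3). If $n_*>\min\{K,N\}$, then $\mathcal M$ is at most the first term of (1.2). If $n_*\le1$, it is at most the third. Otherwise, take
$$m=\lceil n_*\rceil,\qquad s=\lceil2K/m\rceil,\qquad B=\lceil2N/m\rceil,\qquad\tau=16\sqrt{sB}.$$
Then $2\le m\le\min\{K,N,2n_*\}$ and $\tau\le48\sqrt{KN}/m$. Hence $\epsilon=\mathcal M/192$ satisfies (5.6). Lemma 5.3(b) gives the lower bound $\mathcal M/1536$.

*Third term.* Let $g$ be the indicator of $[-R/2,R/2]$, and let $\phi(x)=Cx^2/R^2$. Let $f(x)=\pm\theta x$ with $\theta=\sigma/(2\sqrt N)$, and add Gaussian noise of variance $\sigma^2$. Only the stochastic gradient calls depend on the sign. The two laws of the run have Kullback–Leibler divergence at most $2N\theta^2/\sigma^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. At any feasible point the two gaps sum to $\theta R$. So one of the expected gaps is at least $\theta R/4=\sigma R/(8\sqrt N)$.

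The largest term of (1.2) is at least $\mathcal E(K,N)/3$, and $3\cdot1536<5000$. ∎

### 5.4 The Uncorrected Method

**Proposition 5.4.** *Run SBPD for $n$ iterations, with arbitrary deterministic step sizes and deterministic batch sizes satisfying $\sum_{k<n}B_k\le N$. There is a problem in $\mathcal P(C,R,\sigma)$ on which*
$$\mathbb E\operatorname{Gap}(\bar x_n)\ge\frac1{32}\Big(\frac{C\sigma^2R^2}N\Big)^{1/3}.$$

*Proof.* By (5.7), one problem gives an expected gap of at least $C/(32n)$.

For a second problem, let $g$ be the indicator of $[0,R]$ and let $\phi(x)=\varrho x^2/2$. Let $f(x)=\theta x$ with $\theta=\sigma\sqrt{n/(2N)}$, and add Gaussian noise of variance $\sigma^2$. We have $x_{k+1}=R$ whenever $G_k\le-\varrho R/\lambda_k$.

At least $n/2$ indices satisfy $B_k\le2N/n$. For these, $G_k$ has mean $\theta$ and standard deviation at least $\theta$. If $\varrho>0$ is small enough, the problem lies in $\mathcal P(C,R,\sigma)$ and $\mathbb P(x_{k+1}=R)\ge0.15$ for each such index. The expected gap is then at least
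$$0.075\,\theta R\ge\frac{\sigma R}{20}\sqrt{\frac nN}.$$
Combine the two bounds using $\max\{a,b\}\ge a^{1/3}b^{2/3}$. ∎

## 6 Applications

### 6.1 Inverse Problems on the Orthant

Let $A$ be a nonnegative matrix with no zero row or column. Let $b$ be a random vector with positive entries and $\mathbb E\|\log b\|^2<\infty$. For $\gamma\ge0$, consider the Kullback–Leibler regression problem
$$\min_{x\ge0}\ \mathbb E\sum_i\Big((Ax)_i\log\frac{(Ax)_i}{b_i}-(Ax)_i\Big)+\gamma\|x\|_1.$$
The objective is coercive. Its first term is smooth relative to $\phi(x)=\sum_jx_j\log x_j$, with constant $L$ equal to the largest column sum of $A$ [4, Lemma 8]. Take $\lambda_k=1/L$. The step is a componentwise multiplicative update, and the sampling error $A^\top(\mathbb E\log b-\log b)$ has finite variance, independent of $x$.

The domain is unbounded and $\phi$ is not strongly convex on it. However, minimizing each coordinate gives
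$$D_\phi(x^\star,x)\ge\tfrac12\|x\|_1-(\log2)\|x^\star\|_1\ge\tfrac12\|x-x^\star\|_2-2\|x^\star\|_1.$$
So (4.4) holds. Theorem 4.4 gives an objective error of $O(N^{-1/2})$, at any fixed confidence level, from $N$ samples and multiplicative updates.

### 6.2 Entropies with No Modulus of Convexity

Let $\mathcal X_p=\mathcal X_d=\ell^2$, and let $T$ be compact. Let $g$ and $l^*$ be the indicators of the unit balls, and let $h^*=0$. Take
$$\phi_p(x)=\tfrac14\|x\|_4^4+\tfrac12\|Tx\|^2,\qquad\phi_d(\mu)=\tfrac12\|\mu\|^2,$$
and let $f$ be convex and $L_p$-smooth relative to $\phi_p$. By Young's inequality, (A2) holds for constant step sizes with $1/\lambda\ge L_p+\nu$.

There are unit vectors $x^n$ with $\|x^n\|_4\to0$. They converge weakly to $0$, so $D_p(x^n,0)\to0$. Thus $\phi_p$ is not uniformly convex on the ball, and analyses based on a modulus of convexity do not apply. Corollary 4.2 nevertheless gives an expected duality gap of $O(N^{-1/2})$ from $N$ steps and samples.

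## A Appendix

We use the notation of Section 5.

**Lemma A.1.** *The run of a $(K,N)$-method on the randomly rotated problem can be coupled with a standard Gaussian $d\times Q$ matrix $\Gamma$ so that (5.3) holds.*

*Proof.* Condition on the prices, the noise draws and the random seed of the method. Let $O$ be the Haar matrix that sends the coordinates of the method to the unrotated ones. The run uses $O$ only to evaluate $O$ at queries and $O^{-1}$ at answers. Each argument is determined by the earlier evaluations.

Given those evaluations, $O$ is known as an isometry from a subspace $\mathcal A$ onto the span $\mathcal B$ of the earlier unrotated queries and answers. By invariance of Haar measure, it is conditionally uniform among the isometries from $\mathcal A^\perp$ to $\mathcal B^\perp$. We may therefore sample $O$ as the run proceeds.

Suppose that the $k$th query has a nonzero component in $\mathcal A^\perp$. The image of this component has a uniform direction in $\mathcal B^\perp$. Generate that direction by normalizing $\Pi_{\mathcal B^\perp}\Gamma_k$, where $\Gamma_k$ is the $k$th column of $\Gamma$. Generate the preimages of answers with additional independent randomness. The run has the correct law, and its $k$th unrotated query lies in $\mathcal B+\mathbb R\Gamma_k$. Induction on $k$ gives (5.3). ∎

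**Lemma A.2.** *The integers $M_j$ can be chosen so that (G1) and (G2) hold with probability at least $7/8$.*

*Proof.* The square Gaussian matrix $\Pi_{E_*}\Gamma$ is almost surely injective. Choose $M_{m-1},\dots,M_0$ in this order. It suffices to show that, with the higher levels fixed, the conditions at level $j$ have probability tending to $1$ as $M=M_j\to\infty$.

The dimension of $H_j$ is fixed and $A_j\to\infty$. This settles (G1).

The vectors $\Gamma^\top p_{u,i}$ are independent standard Gaussian vectors in $\mathbb R^Q$. For such a vector $X$ and a unit vector $\omega_0$,
$$\mathbb P(\|X\|>4A_j)=M^{-2+o(1)},\qquad\mathbb P(\langle X,\omega_0\rangle\ge2A_j)=M^{-1/2+o(1)}.$$
Fix a finite $1/4$-net of the unit sphere of $\mathbb R^Q$. With probability tending to $1$, the following two statements hold. First, all $|\mathcal N_j|M$ vectors have norm at most $4A_j$. Second, for every $u\in\mathcal N_j$ and every net point $\omega_0$, more than $K$ indices $i$ satisfy $\langle\Gamma^\top p_{u,i},\omega_0\rangle\ge2A_j$.

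If $\omega$ is a unit vector within $1/4$ of $\omega_0$, these indices satisfy $\langle\Gamma^\top p_{u,i},\omega\rangle\ge2A_j-A_j=A_j$. This gives (G2). ∎

**Lemma A.3.** *If $\varrho>0$ is small enough, then (G3) holds with probability at least $7/8$.*

*Proof.* Suppose that two distinct atoms $v,v'$ of the same level lie in the support of a call $(y,\lambda)$. Moving weight between them does not change $\phi$. First-order optimality therefore gives
$$\Big|\pi_v-\pi_{v'}-\frac{\langle y,v-v'\rangle}{\lambda\nu}\Big|=\varrho\,|\theta_v-\theta_{v'}|\le\varrho.\tag{A.1}$$

Condition on everything except the prices. Fix $k\le K$ and nonempty sets $S_1,\dots,S_{k-1}\subset\mathcal V$. Consider the auxiliary run in which, for $i<k$, the $i$th proximal call is answered by minimizing over weights supported in $S_i$. Its $k$th proximal query depends only on the prices in $\bigcup_iS_i$. For $v,v'$ outside this union, $\pi_v-\pi_{v'}$ is independent of that query and has density at most $1$. So (A.1) has probability at most $2\varrho$.

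Up to its $k$th proximal query, the true run coincides with the auxiliary run defined by its own supports. A union bound over $k$, the sets $S_i$ and the pairs $(v,v')$ shows that (G3) fails with probability at most $2\varrho K|\mathcal V|^22^{K|\mathcal V|}$. Since $\mathcal V$ does not depend on $\varrho$, this is at most $1/8$ for small $\varrho$. ∎
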